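# The Least Feedback Gain for Adaptive Override Control under High-Relative-Degree Nonovershooting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much feedback gain a modular adaptive override controller needs to keep its safety violation below $\varepsilon$ times the estimation error. The plant is a smooth strict-feedback system of order $n$. The gain is the sensitivity of the override law to the output at a rest point on the boundary where the first regressor $\varphi_1$ is nonzero. As $\varepsilon\to0$, every $C^1$, memoryless, locally exponentially stabilizing law has gain at least $(C_n-o(1))(|\varphi_1|/\varepsilon)^n$, where $C_n$ is a universal constant with $(n/2)^n\le C_n\le(n/2)^ne^{4\sqrt n}$. This constant is exact for every plant when safety is required only while the trajectory stays in a compact region. It is exact globally when the regressors are constant. For laws with real poles, which include barrier chains, the exact constant is $n^n$. For every smooth plant, a global design with asymptotic tracking approaches that value. By comparison, the tunings certified by the bound of Lyu et al. can need a gain of order $\varepsilon^{-(3^n-1)/2}$. When gain is measured by noise amplification, memory cannot lower the exponent $n$.

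*Key words:* Adaptive nonovershooting control; safety filter; control barrier function; fundamental limitation.

## 1 Introduction

A nonovershooting controller brings the output of a plant to a boundary without crossing it. For strict-feedback systems, Krstic and Bement [2] achieved this by backstepping to the cascade

$$\dot h_i=-s_ih_i+h_{i+1},\qquad i=1,\dots,n. \tag{1}$$

Here $h_1$ is the distance to the boundary, and $h_{n+1}=u-\bar u$ is the excess of the input over an override law $\bar u$. The same *barrier chain* underlies exponential and high-order control barrier functions [3,4]. Since every input $u\ge\bar u$ is safe, a nominal command $u_0$ can be filtered by taking $u=\max\{\bar u,u_0\}$.

Unknown parameters were first treated for relative degree one [5], and then under a matching condition [6]. Lyu, Krstic, Lu, Hong and Xie [1] removed the matching condition using the modular approach of [7]. Their controller module bounds the violation in terms of the estimation error and its derivative, with a coefficient $\varepsilon$ that tuning can make arbitrarily small. Input-to-state safe backstepping under unmatched uncertainty is also studied in [8].

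A small $\varepsilon$ is paid for with feedback gain, as in almost disturbance decoupling [9]. For a linear integrator chain, high-gain scaling suggests a gain of order $\varepsilon^{-n}$. Global nonlinear designs can use much more. Freeman and Kokotović [10] observed excessive local gains in robust backstepping and reduced them with flattened Lyapunov functions. To our knowledge, no lower bound on the gain of an adaptive override law is available, and the least gain is unknown even for constant regressors.

This paper answers the question at rest points where $\varphi_1\neq0$, that is, where the uncertainty is fully unmatched.

- Every $C^1$, memoryless, locally exponentially stabilizing override law needs gain $(C_n-o(1))(|\varphi_1|/\varepsilon)^n$, with $C_n=(n/2)^ne^{O(\sqrt n)}$. A noise-amplification bound with the same exponent holds for causal controllers with memory.
- For every smooth plant, a normalized barrier chain gives global practical safety and asymptotic tracking with constant arbitrarily close to $n^n$. No law with real poles does better. The certified exponent drops from $(3^n-1)/2$ in [1] to $n$.
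- Laws with complex poles approach $C_n$, on compact regions for every plant and globally for constant regressors. In these settings, barrier chains are suboptimal for every $n\ge3$, by a factor $2^{n-O(\sqrt n)}$.

The designs use state-dependent scaling of coordinates and of time, which are established devices [11,12]. The estimate of $C_n$ combines the Schwarz–Pick lemma with Chebyshev pole patterns and a positivity theorem for Bessel functions.

**Notation:** $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, and $a_+=\max\{a,0\}$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken over the time interval under consideration.

## 2 Problem Statement

Consider the plant

$$\dot x_i=x_{i+1}+\varphi_i(\bar x_i)^T\theta,\qquad i=1,\dots,n,\qquad x_{n+1}:=u, \tag{2}$$

with $\bar x_i=(x_1,\dots,x_i)$, smooth regressors $\varphi_i$, and an unknown constant $\theta\in\mathbb R^p$. Write it as $\dot x=f(x,u)+F(x)^T\theta$, where $F=[\varphi_1,\dots,\varphi_n]$. The constraint is

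$$h_1:=x_1-r(t)\ge0 .$$

The signals $r,\dots,r^{(n)}$ are known and bounded, and $r^{(n)}$ is piecewise continuous.

Let $\hat\theta$ be any locally absolutely continuous estimate. Put $\tilde\theta=\theta-\hat\theta$ and $z=(x,\hat\theta,r,\dots,r^{(n-1)})$. The *rest point* $z_L$ has $x=Le_1$, $\hat\theta=0$, $r=L$, and all derivatives of $r$ zero.

A $C^1$ function $\bar u(z,r^{(n)})$ is a *module with tolerance $\varepsilon$ on a set $\mathcal Z$* if it has the following two properties.

- **(M1)** There is a set $\mathcal A$ containing all rest points such that, for all $\theta$, $r$ and $\hat\theta(\cdot)$, every solution with $z(0)\in\mathcal A$ and $u\ge\bar u$ satisfies
$$h_1(t)\ge-\varepsilon\big(\|\tilde\theta\|_\infty+\|\dot{\hat\theta}\|_2\big) \tag{3}$$
as long as $z$ has remained in $\mathcal Z$.
- **(M2)** For $\theta=\hat\theta=0$, $r\equiv L$ and $u=\bar u$, the point $Le_1$ is a locally exponentially stable equilibrium, for every $L$.

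The module is *global* if $\mathcal Z$ is the whole space and a third property holds.

- **(M3)** For $u=\bar u$, the state is bounded in terms of $|x(0)|$, $|\theta|$, $\|\tilde\theta\|_\infty$, $\|\dot{\hat\theta}\|_2$ and the bounds on $r$ and its derivatives. If these quantities are finite, $F^T\tilde\theta\to0$ and $\dot{\hat\theta}\to0$, then $h_1\to0$.

The *gain* of the module at level $L$ is

$$k(L)=-\frac{\partial\bar u}{\partial x_1}(z_L,0).$$

Its *poles* are the eigenvalues of the linearization in (M2). Our objective is to find the least $k(L)$ compatible with tolerance $\varepsilon$.

**Remark 1.** A small error $\nu$ in the measured output moves the override threshold by about $k(L)\nu$. Suitably tuned, the controller of [1] is a global module: the proof of [1, Lemma 1] gives its lower estimate for every $u\ge\bar u$. Like every design that produces (1), it has real poles.

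**Proposition 1.** *Let $\varphi_1\equiv1$ and $\varphi_2=\dots=\varphi_n\equiv0$. Every tuning of the controller in [1] for which the coefficient of $\|\tilde\theta\|_\infty$ in [1, Lemma 1] is at most $\varepsilon$ satisfies $k(L)\ge(2\varepsilon)^{-(3^n-1)/2}$.*

The proof is in Appendix A.

## 3 Lower Bounds on the Gain

### 3.1 Polynomials with Nonnegative Response

For a real Hurwitz polynomial $\chi(s)=s^n+k_ns^{n-1}+\dots+k_1$, set $k_{n+1}=1$ and

$$\mu=\frac{k_2}{k_1},\qquad N_j(s)=\sum_{l=j}^nk_{l+1}s^{l-j}.$$

Let $A$ be the companion matrix with ones above the diagonal and last row $(-k_1,\dots,-k_n)$. The function $g_j(t)=e_1^Te^{At}e_j$ has Laplace transform $N_j/\chi$. In particular, $g:=g_n$ is the impulse response of $1/\chi$.

Let $\mathcal P_n$ be the set of such polynomials with $g\ge0$, and define

$$C_n=\inf_{\chi\in\mathcal P_n}\chi(0)\,\mu^n. \tag{4}$$

**Lemma 1.** *The following properties hold:*

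*(i) If $\chi$ has only real roots, then $\chi(0)\mu^n\ge n^n$, with equality for $(s+1)^n$.*

*(ii) $(n/2)^n\le C_n\le(n/2)^ne^{4\sqrt n}$.*

*(iii) $C_1=1$, $C_2=4$, $C_3=27/2$, and $C_n\le2^{-\lfloor n/3\rfloor}n^n$.*

**Proof.** Write $\chi=\prod_j(s+p_j)$ with $\operatorname{Re}p_j>0$. Then $\chi(0)=\prod p_j$ and $\mu=\sum1/p_j$, so (i) is the inequality of arithmetic and geometric means.

*Lower bound in (ii).* For $\operatorname{Re}s>0$, define with principal logarithms

$$\Lambda(s)=\frac1n\Big(\sum_j\log(s+p_j)-\log\chi(0)\Big),\qquad\psi(s)=\sinh\Lambda(s).$$

Each $s+p_j$ lies in the right half-plane, so $|\operatorname{Im}\Lambda|<\pi/2$. The function $\chi(0)/\chi$ is the Laplace transform of the probability density $\chi(0)g$, so its modulus is at most one. Thus $\operatorname{Re}\Lambda\ge0$, and

$$\operatorname{Re}\psi=\sinh(\operatorname{Re}\Lambda)\cos(\operatorname{Im}\Lambda)\ge0 .$$

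The Schwarz–Pick lemma gives $|\psi'(s)|\le\operatorname{Re}\psi(s)/\operatorname{Re}s$. Since $\psi$ is real on the positive axis, $\psi(s)/s$ is nonincreasing there. Comparing its limits at $0$ and at $\infty$ yields

$$\frac\mu n\ge\frac12\,\chi(0)^{-1/n},$$

which is the lower bound.

*Upper bound in (ii).* The case $n=1$ is clear. For $n\ge2$, write $n=m+\ell$ with $m$ odd and $\ell\in\{1,2\}$. The function $S(s)=\sinh(m\operatorname{arsinh}s)$ is a polynomial of degree $m$ with leading coefficient $2^{m-1}$. Its roots are $i\sin(\pi j/m)$, $|j|<m/2$. For $s>0$,

$$\frac1{sS(s)}=2\sum_{j\ge0}\frac1s\,e^{-(2j+1)m\operatorname{arsinh}s}. \tag{5}$$

For $\beta\ge1$, the function $e^{-\beta\operatorname{arsinh}s}$ is the Laplace transform of

$$\frac{\beta J_\beta(t)}t=\frac{J_{\beta-1}(t)+J_{\beta+1}(t)}2,$$

where $J_\beta$ is the Bessel function. Cooke's inequality [13,14] states that $\int_0^tJ_\beta\ge0$ for all $t\ge0$ and $\beta>-1$. Hence every term of (5) is the transform of a nonnegative function. By monotone convergence and uniqueness of the transform, $1/(sS)$ has a nonnegative impulse response.

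Integration and multiplication by $e^{-at}$ preserve nonnegativity. Therefore, for $a=\sinh\alpha>0$,

$$\chi(s)=2^{1-m}(s+a)^\ell S(s+a)\in\mathcal P_n .$$

Using $\alpha\le\sinh\alpha\le e^\alpha/2$ and $\coth y\le1+1/y$, we obtain

$$\chi(0)=2^{1-m}a^\ell\sinh(m\alpha)\le2^{-n}e^{n\alpha},\qquad
\mu=\frac\ell a+\frac{m\coth(m\alpha)}{\cosh\alpha}\le n+\frac3\alpha .$$

Thus $\chi(0)\mu^n\le(n/2)^ne^{n\alpha+3/\alpha}$. Take $\alpha=n^{-1/2}$.

(iii) For $n\le2$, nonreal roots make $g$ change sign, so (i) applies.

For $n=3$ with nonreal roots, write $\chi=(s+a)(s^2+2cs+\rho)$. If $c<a$, the oscillatory mode dominates and $g$ changes sign (cf. [15]). Hence $c\ge a$. With $y=\rho/a^2$,

$$\chi(0)\mu^3\ge y(1+2/y)^3\ge27/2 .$$

Equality holds for $(s+1)(s^2+2s+4)$, whose response is $e^{-t}(1-\cos\sqrt3t)/3\ge0$.

Finally, let $j=\lfloor n/3\rfloor$. Convolution preserves nonnegativity, so $[(s+\frac12)(s^2+s+1)]^j(s+1)^{n-3j}$ belongs to $\mathcal P_n$. It has $\chi(0)=2^{-j}$ and $\mu=n$. $\square$

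**Remark 2.** The lower bound in (ii) is analogous to the Deift–Simon bound on the density of states [16], where an interval is likewise extremal.

### 3.2 Memoryless Modules

Fix $L$ with $\varphi_1(L)\ne0$, and let

$$d=\frac{\varphi_1(L)}{|\varphi_1(L)|},\qquad b=F(Le_1)^Td,\qquad B=\sum_{j\ge2}|b_j| .$$

Thus $b_1=|\varphi_1(L)|$.

**Theorem 1 (Memoryless).** *Let $\bar u$ be a module with tolerance $\varepsilon\le1$ on a set containing $z_L$ in its interior. Then*

$$k(L)\ge C_n\Big(\frac{|\varphi_1(L)|}\varepsilon-\frac{B+1}{\sqrt\varepsilon}\Big)_+^n. \tag{6}$$

*If its poles at $z_L$ are real, $C_n$ can be replaced by $n^n$. If $B=0$, the subtracted term can be omitted.*

**Proof.** Take $\hat\theta\equiv0$, $r\equiv L$ and $x(0)=Le_1$. Put $k_i=-\partial\bar u/\partial x_i(z_L,0)$, so that $k_1=k(L)$. The linearization in (M2) is the companion matrix of $\chi$. Hence $\chi$ is Hurwitz and all $k_i$ are positive.

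We use two perturbations with a small parameter $\delta$. On any fixed time interval, the perturbed solutions stay in $\mathcal Z$ and are differentiable in $\delta$.

First let $\theta=0$ and $u=\bar u+\delta\omega(t)$, with $\delta\ge0$ and continuous $\omega\ge0$. By (3), $h_1\ge0$. Differentiating at $\delta=0$ gives $g*\omega\ge0$ for every such $\omega$. Hence $\chi\in\mathcal P_n$.

Next let $\theta=\delta d$ and $u=\bar u$. Applying (3) for both signs of $\delta$ shows that $y=\partial h_1/\partial\delta|_{\delta=0}$ satisfies $|y(t)|\le\varepsilon$ for all $t$. Its Laplace transform is $\sum_jb_jN_j/(s\chi)$. Therefore

$$\Big|\sum_jb_jN_j(s)\Big|\le\varepsilon\chi(s),\qquad s>0 .$$

Because the coefficients are positive, $N_j\le N_1/s$ for $j\ge2$ and $s\ge1$. Also,

$$\frac{N_1}\chi=\frac{N_1}{k_1+sN_1}\ge\frac{k_2}{k_1+sk_2}=\frac1{\mu^{-1}+s}.$$

It follows that $b_1-B/s\le\varepsilon(\mu^{-1}+s)$ for $s\ge1$. Choosing $s=\varepsilon^{-1/2}$ gives

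$$\mu^{-1}\ge\frac{b_1}\varepsilon-\frac{B+1}{\sqrt\varepsilon}.$$

If $B=0$, the preceding inequality holds for all $s>0$, and we let $s\to0$ instead. Now apply (4) or Lemma 1(i). $\square$

### 3.3 Controllers with Memory

A dynamic controller can hide gain in its internal states. We therefore measure its closed-loop response to noise. Let $r\equiv L$ and $x(0)=Le_1$, and let $u$ be generated by any causal map from the measurement $x+\nu$.

**Theorem 2 (Causal).** *Suppose that:*

*(a) For $\nu=0$ and all small $\theta$, there is a solution on $[0,1]$ with $h_1\ge-\varepsilon|\theta|$.*

*(b) There are $G,\delta_0>0$ such that, for $\theta=0$, every solution on an interval $[0,\tau]\subset[0,1]$ with continuous noise $\|\nu\|_\infty\le\delta_0$ satisfies $\|u\|_\infty\le G\|\nu\|_\infty$.*

*Then, as $\varepsilon\to0$,*

$$G\ge(1-O(\varepsilon))\,\frac{(n-1)!}4\,\frac{b_1}{|b|}\Big(\frac{|\varphi_1(L)|}\varepsilon\Big)^n,$$

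*where the error term depends only on $n$ and $b$.*

**Proof.** Let $(x,u)$ be the solution in (a) for $\theta=-\delta d$, with $\delta>0$. Let $x^0$ be the response of the plant with $\theta=0$ to the same input, and set $\nu=x-x^0$. Then $(x^0,u)$ is a closed-loop solution for $\theta=0$ and noise $\nu$. With $A_0$ the upper shift matrix,

$$\dot\nu=A_0\nu-\delta F(x)^Td,\qquad\nu(0)=0 .$$

While $|x-Le_1|\le1$, we have $\nu=O(\delta)$. By (b), $u=O(\delta)$, and so $x-Le_1=O(\delta)$. For small $\delta$ these estimates therefore hold on all of $[0,1]$. Hence

$$\nu(t)=-\delta\int_0^te^{A_0t'}b\,dt'+o(\delta).$$

On $[0,\tau]$ this gives

$$\|\nu\|_\infty\le\delta|b|\tau e^\tau+o(\delta),\qquad\nu_1(\tau)\le-\delta\big(b_1\tau-|b|\tau^2e^\tau\big)+o(\delta).$$

The noise-free state $x^0$ obeys a chain of integrators, so

$$-\varepsilon\delta\le h_1(\tau)\le\frac{\tau^n}{n!}G\|\nu\|_\infty+\nu_1(\tau).$$

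Dividing by $\delta$ and letting $\delta\to0$ yields

$$\frac{G|b|e^\tau\tau^{n+1}}{n!}\ge b_1\tau-\varepsilon-|b|\tau^2e^\tau .$$

Take $\tau=(1+1/n)\varepsilon/b_1$ and use $(1+1/n)^{n+1}\le4$. $\square$

## 4 Controller Module Design

Both designs use the derivative along the estimated dynamics,

$$D=\sum_{j=1}^n\Big[\big(x_{j+1}+\varphi_j^T\hat\theta\big)\frac\partial{\partial x_j}+r^{(j)}\frac\partial{\partial r^{(j-1)}}\Big].$$

For a function $\xi_i(z)$, put $v_i=F(\partial\xi_i/\partial x)^T$ and $q_i=(\partial\xi_i/\partial\hat\theta)^T$. Along solutions,

$$\dot\xi_i=D\xi_i+v_i^T\tilde\theta+q_i^T\dot{\hat\theta}. \tag{7}$$

### 4.1 Normalized Barrier Chain

Fix $\eta>0$. Starting from $\xi_1=h_1$, define for $i=1,\dots,n$

$$s_i=\frac1\varepsilon\sqrt{\eta^2+n^2|v_i|^2}+\frac{n^2}{\varepsilon^2}|q_i|^2,\qquad\xi_{i+1}=\xi_i+\frac{D\xi_i}{s_i}. \tag{8}$$

By induction, $\xi_i$ and $s_i$ depend on $x$ only through $\bar x_i$, and on $r$ only through $r,\dots,r^{(i-1)}$. Moreover, $\xi_{i+1}$ is affine in $x_{i+1}$ with slope $1/(s_1\cdots s_i)$. We can therefore define $\bar u$ by

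$$\xi_{n+1}=\frac{u-\bar u}{s_1\cdots s_n}. \tag{9}$$

**Theorem 3 (Barrier chain).** *For every smooth plant (2) and all $\varepsilon,\eta>0$, the law (8)–(9) is a smooth global module with tolerance $\varepsilon$ and real poles. Moreover:*

*(i) Every $z$ with $h_1>0$ belongs to $\mathcal A$ for all sufficiently small $\varepsilon$.*

*(ii) As $\varepsilon\to0$, $\varepsilon^n\bar u\to-(\eta^2+n^2|\varphi_1|^2)^{n/2}h_1$, locally uniformly with all derivatives. In particular, $\varepsilon^nk(L)\to(\eta^2+n^2|\varphi_1(L)|^2)^{n/2}$.*

**Proof.** By (7) and (8),

$$\dot\xi_i=s_i(\xi_{i+1}-\xi_i)+v_i^T\tilde\theta+q_i^T\dot{\hat\theta}, \tag{10}$$

with $|v_i|\le\varepsilon s_i/n$, $|q_i|^2\le\varepsilon^2s_i/n^2$ and $s_i\ge\eta/\varepsilon$. Let $E_i(t,\tau)=\exp(-\int_\tau^ts_i)$. Then

$$E_i(t,0)+\int_0^tE_is_i\,d\tau=1,\qquad\int_0^tE_i^2s_i\,d\tau\le\frac12 .$$

We apply variation of constants to (10), as in [1], and use the Cauchy–Schwarz inequality for the last term. This shows that $\xi_i(t)$ differs from a weighted average of $\xi_i(0)$ and past values of $\xi_{i+1}$ by at most $\Delta/n$, where

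$$\Delta=\varepsilon\big(\|\tilde\theta\|_\infty+\|\dot{\hat\theta}\|_2\big).$$

Take $\mathcal A=\{z:\xi_1,\dots,\xi_n\ge0\}$. If $z(0)\in\mathcal A$ and $u\ge\bar u$, then $\xi_{n+1}\ge0$. Descending induction gives $\xi_i\ge-(n-i+1)\Delta/n$, which proves (3).

At $z_L$ with $u=r^{(n)}=0$, all coefficients of $D$ vanish. Hence all $\xi_i$ vanish there, $z_L\in\mathcal A$, and $\bar u(z_L,0)=0$. The map $x\mapsto\xi$ is a triangular diffeomorphism, and the linearization of (10) has the real eigenvalues $-s_i(z_L)$. This completes (M1) and (M2).

If $u=\bar u$, the same induction gives $|\xi_i|\le\max_j|\xi_j(0)|+\Delta$. Triangularity then bounds $x_1,x_2,\dots,x_n$ in turn. If also $F^T\tilde\theta\to0$ and $\dot{\hat\theta}\to0$, the last two terms of (10) tend to zero. Hence $\xi_n,\dots,\xi_1$ tend to zero in turn, which proves (M3).

Finally, we claim that $\xi_i=h_1+\varepsilon\zeta_i$, with $\zeta_i$ smooth in all its variables up to and including $\varepsilon=0$. This holds for $i=1$. If it holds for $i$, then

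$$\varepsilon s_i=\sqrt{\eta^2+n^2|v_i|^2}+\varepsilon n^2\big|\partial\zeta_i/\partial\hat\theta\big|^2$$

is smooth and at least $\eta$. At $\varepsilon=0$ it equals $(\eta^2+n^2|\varphi_1|^2)^{1/2}$. Thus $\zeta_{i+1}=\zeta_i+D\xi_i/(\varepsilon s_i)$ is smooth.

The claim gives (i). Since $\varepsilon^n\bar u=-\prod_i(\varepsilon s_i)\,\xi_{n+1}|_{u=0}$, it also gives (ii). $\square$

**Remark 3.** In [1], the regressor at stage $i$ contains the product of all earlier gains, and the damping squares it. In (8), the normalized regressor $v_i$ tends to $\varphi_1$ and enters to first order. This removes the exponent in Proposition 1.

**Remark 4.** With $\hat\theta$ frozen at zero, this module attains the exponent in Theorem 2. Its linearized noise response is $u=-\prod_i\frac s{s+s_i}\sum_jk_j\nu_j$. Each factor has $L_\infty$ gain at most 2, and $k_j=O(\varepsilon^{-n})$. The nonlinear remainder on $[0,1]$ is $O(\|\nu\|_\infty^2)$, so (b) holds with $G=O(\varepsilon^{-n})$.

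### 4.2 Module with Complex Poles

Fix $\chi\in\mathcal P_n$ with coefficients $k_j$, and fix $\eta>0$. Let $\sigma(x_1)=(\eta^2+|\varphi_1(x_1)|^2)^{1/2}$. For $\lambda\ge1$, define

$$\xi_1=h_1,\qquad\xi_{i+1}=\frac{D\xi_i}{\lambda\sigma},\qquad\xi_{n+1}+\sum_{j=1}^nk_j\xi_j=\frac{u-\bar u}{(\lambda\sigma)^n}. \tag{11}$$

The last identity defines $\bar u$, because $\xi_{n+1}$ is affine in $u$ with slope $(\lambda\sigma)^{-n}$.

**Theorem 4 (Complex poles).** *Let $\mathcal Z$ be compact. For all small $\varepsilon$ there is $\lambda=\mu/\varepsilon+O(1)$ such that (11) is a smooth module with tolerance $\varepsilon$ on $\mathcal Z$, and*

$$\varepsilon^nk(L)\to\chi(0)\,\mu^n\,\sigma(L)^n .$$

*Every $z$ with $h_1>0$ belongs to $\mathcal A$ for all sufficiently small $\varepsilon$. If all regressors are constant, the same holds with a global module.*

**Proof.** Introduce the time $\tau=\int_0^t\lambda\sigma\,dt'$. By (7) and (11),

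$$\frac{d\xi}{d\tau}=A\xi+e_n\frac{u-\bar u}{(\lambda\sigma)^n}+\sum_{i=1}^ne_i\,\frac{v_i^T\tilde\theta+q_i^T\dot{\hat\theta}}{\lambda\sigma}. \tag{12}$$

Take

$$\mathcal A=\Big\{z:\ \sum_i\xi_i(z)g_i(\tau)\ge0\text{ for all }\tau\ge0\Big\}.$$

It contains the rest points, where $\xi=0$. For $z(0)\in\mathcal A$, the free response of $h_1=\xi_1$ is nonnegative. The response to $u-\bar u\ge0$ is nonnegative because $g\ge0$.

It remains to bound the response to the last sum in (12). The function

$$g_1(\tau)=\chi(0)\int_\tau^\infty g$$

is nonnegative and has integral $\mu$. Since $v_1=\varphi_1$ and $q_1=0$, the term $i=1$ contributes at most $\mu\|\tilde\theta\|_\infty/\lambda$.

For $i\ge2$, the coordinate $\xi_i$ is $\lambda^{1-i}$ times a function independent of $\lambda$. Hence $|v_i|,|q_i|\le M_0/\lambda$ on $\mathcal Z$ for some $M_0$. Also $g_i\in L_1\cap L_2$, and

$$\int\Big|\frac{\dot{\hat\theta}}{\lambda\sigma}\Big|^2d\tau\le\frac{\|\dot{\hat\theta}\|_2^2}{\lambda\eta}.$$

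Thus there is a constant $M$, independent of $\lambda$, such that

$$h_1\ge-\Big(\frac\mu\lambda+\frac M{\lambda^2}\Big)\|\tilde\theta\|_\infty-\frac M{\lambda^{3/2}}\|\dot{\hat\theta}\|_2 .$$

With $\lambda=\mu/\varepsilon+M/\mu$, both coefficients are at most $\varepsilon$ when $\varepsilon$ is small. This proves (M1).

At a rest point the linearization is similar to $\lambda\sigma(L)A$. This gives (M2) and $k(L)=(\lambda\sigma(L))^n\chi(0)$.

Next consider the initial set. On the finite-dimensional space of solutions of $\chi(d/d\tau)y=0$, the quantity $\int_0^1|y|$ is a norm. Since $g_i=N_i(d/d\tau)g$ and $g\ge0$, there are constants $M_1,M_2$ with

$$|g_i(\tau)|\le M_1\int_\tau^{\tau+1}g\le M_2\,g_1(\tau).$$

At a fixed $z$ we have $\xi_i=O(1/\lambda)$ for $i\ge2$. Hence $h_1>0$ implies $z\in\mathcal A$ for large $\lambda$.

If the regressors are constant, then so are $\sigma$, $v_i$ and $q_i$, and the estimates hold on the whole space. For $u=\bar u$, (12) is then a stable linear system driven by $F^T\tilde\theta$ and $\dot{\hat\theta}$, which gives (M3). $\square$

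We now combine Theorems 1, 3 and 4, letting $\eta\to0$ and taking the infimum over $\chi$.

**Corollary 1.** *Let $\varphi_1(L)\ne0$, and let $K(\varepsilon)$ be the infimum of $(\varepsilon/|\varphi_1(L)|)^nk(L)$ over a class of modules with tolerance $\varepsilon$. As $\varepsilon\to0$:*

*(i) For modules on a fixed compact set with $z_L$ in its interior, $K(\varepsilon)\to C_n$.*

*(ii) For global modules with real poles, $K(\varepsilon)\to n^n$.*

*(iii) For all global modules, the limit points of $K(\varepsilon)$ lie in $[C_n,n^n]$. If the regressors are constant, $K(\varepsilon)\to C_n$.*

**Remark 5.** Item (i) concerns safety while the trajectory is in $\mathcal Z$. It does not assert that the trajectory stays there.

## 5 Parameter Identification and Safety Filtering

The reduced gain is compatible with a standard identifier. We use the $x$-passive scheme of [1,7], in the form

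$$\dot{\hat x}=f(x,u)+F^T\hat\theta+(I+F^TF)\tilde x,\qquad\dot{\hat\theta}=\gamma F\tilde x, \tag{13}$$

where $\tilde x=x-\hat x$, $\hat x(0)=x(0)$ and $\gamma>0$.

**Theorem 5 ($x$-Passive).** *Combine (13) with any global module of tolerance $\varepsilon$.*

*(i) If $z(0)\in\mathcal A$ and $u=\max\{\bar u,u_0\}$ for any nominal input $u_0$, then on the interval of existence*

$$h_1(t)\ge-\varepsilon\big(1+\sqrt{\gamma/2}\big)|\tilde\theta(0)| .$$

*(ii) If $u=\bar u$, then from every initial state all signals are bounded and $h_1(t)\to0$.*

**Proof.** The observer error obeys $\dot{\tilde x}=-\tilde x-F^TF\tilde x+F^T\tilde\theta$. For $V=|\tilde x|^2+|\tilde\theta|^2/\gamma$,

$$\dot V=-2|\tilde x|^2-2|F\tilde x|^2 .$$

Hence $\|\tilde\theta\|_\infty\le|\tilde\theta(0)|$ and $\|\dot{\hat\theta}\|_2\le\sqrt{\gamma/2}\,|\tilde\theta(0)|$. Property (i) follows from (3).

For $u=\bar u$, (M3) bounds $x$, so the solution is global and all signals are bounded. Then $\tilde x$ and $\dot{\tilde x}$ are uniformly continuous, and $\tilde x\in L_2$. Barbalat's lemma gives first $\tilde x\to0$ and then $\dot{\tilde x}\to0$. Therefore $F^T\tilde\theta\to0$ and $\dot{\hat\theta}\to0$, and (M3) gives $h_1\to0$. $\square$

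**Example 1.** Let $n=3$, $\varphi_1\equiv1$, $\varphi_2=\varphi_3\equiv0$ and $\varepsilon=0.1$. Use (11) with $\sigma\equiv1$, $\chi=s^3+3s^2+6s+4$ and $\lambda=15$:

$$\bar u=r^{(3)}-13500\,(x_1-r)-1350\,(x_2+\hat\theta-\dot r)-45\,(x_3-\ddot r).$$

Here $v_2=v_3=0$, so the coefficient of $\|\tilde\theta\|_\infty$ is $\mu/\lambda=0.1$. Since $|g_2(\tau)|\le2e^{-\tau}$, the coefficient of $\|\dot{\hat\theta}\|_2$ is at most $\sqrt2\,\lambda^{-3/2}<0.1$.

By Theorem 1 with $B=0$, the gain $13500$ is exactly optimal. Every module with real poles needs at least $27000$. By Proposition 1, every tuning certified by the bound of [1] needs at least $5^{13}>1.2\times10^9$.

## 6 Conclusion

At a rest point where $\varphi_1\neq0$, a memoryless override module with tolerance $\varepsilon$ needs gain of order $(|\varphi_1|/\varepsilon)^n$, and this order suffices globally for every smooth strict-feedback plant. The exact constant is $n^n$ for modules with real poles. Without that restriction it is $C_n=(n/2)^ne^{O(\sqrt n)}$, on compact regions or for constant regressors.

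For general nonlinear regressors, the best global constant is determined here only between $C_n$ and $n^n$, a factor of at most two per integrator. Rest points with $\varphi_1=0$, and boundedness under an arbitrary nominal controller, are not addressed.

## Appendix A: Proof of Proposition 1

Let $c$ and $\kappa$ be the smallest of the design parameters $c_i$ and $\kappa_i$ in [1]. For this plant the coordinates $h_i$ of [1] are linear, and its gains $s_i$ are constant. Write $\Pi_i=s_1\cdots s_i$ and $\Pi_0=1$. The regressor at stage $i$ is $w_i=\partial h_i/\partial x_1=\Pi_{i-1}$, and $k(L)=\Pi_n$.

The damping in [1] satisfies $s_i\ge c+\kappa w_i^2$. Hence

$$\Pi_1\ge c+\kappa,\qquad\sqrt\kappa\,\Pi_i\ge(\sqrt\kappa\,\Pi_{i-1})^3 .$$

Put $N=3^{n-1}$ and $a=(3N-1)/(4N)\in[0,1]$. Using $c+\kappa\ge c^a\kappa^{1-a}$,

$$\Pi_n\ge\kappa^{(N-1)/2}(c+\kappa)^N\ge(c\kappa)^{(3N-1)/4}.$$

The coefficient of $\|\tilde\theta\|_\infty$ in [1, Lemma 1] is at least $1/(2\sqrt{c\kappa})$. Thus $c\kappa\ge(2\varepsilon)^{-2}$, and the claim follows. $\square$
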